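\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\stab}{\mathrm{stab}}
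\newcommand{\orb}{\mathrm{orb}}
\newcommand{\norb}{\#\mathrm{orb}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Counting Linear Symmetry Hypotheses:\\[4pt]
\large The Number of Orbit Partitions of $\F_p^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear symmetry hypothesis about $n$-bit strings is the partition of
$\F_2^n$ into the orbits of a subgroup of $\GL(n,2)$. There are
$2^{\Theta(n^4)}$ subgroups, but many of them have the same orbits. We
prove that, for every fixed prime $p$, the subgroups of $\GL(n,p)$ have
$p^{(1/4+o(1))n^3}$ distinct orbit partitions on $\F_p^n$. Elementary
abelian groups attain this exponent. The upper bound covers all
subgroups and does not use the classification of finite simple groups.
It follows that a typical linear symmetry hypothesis has Kolmogorov
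complexity $(1/4+o(1))n^3$, and that $\F_p^n$ carries
$p^{(1/4+o(1))n^3}$ submodule lattices. We also show that the single
orbits in $\F_2^n$ form a class of size $2^{\Theta(n^3)}$ and VC
dimension $\Theta(n^3)$. For these two quantities the constants remain
open.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Hypotheses and certificates}

Algorithmic statistics explains a string by a finite set that contains
it~\cite{VV04}. Banerjee~\cite{Ba26} proposed to take these sets from
symmetry. In that framework one fixes an ambient group $G$ acting on
strings. A \emph{hypothesis} is the orbit partition of a subgroup of
$G$, the subgroup is a \emph{certificate} for it, and a string is
modelled by its cell. The hypotheses form a lattice $\Par_G$, and the
central example is $G=\GL(n,2)$.

Two of the main conclusions of~\cite{Ba26} depend on the size of this
lattice. Because it is small, linear symmetry overlooks some simple
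structure. For the same reason one may hope to search it. The estimate
used there is $2^{n^4}$, and it comes from counting certificates. As a
count of subgroups it has the right order in the exponent. But a
structure function, or a code built on orbits, cannot distinguish two
groups with the same orbits. The number that matters is the number of
partitions.

\subsection{Enumeration in group theory}

The problem belongs to a line of sharp logarithmic counts.
Higman~\cite{Hi60} and Sims~\cite{Si65} showed that there are
$p^{(2/27+o(1))n^3}$ groups of order $p^n$, and Poonen~\cite{Po08} found
the same exponent for commutative algebras. Pyber~\cite{Py93} reduced the
enumeration of arbitrary finite groups to that of their Sylow subgroups.
Roney-Dougal and Tracey~\cite{RT25} proved that $S_n$ has
$2^{(1/16+o(1))n^2}$ subgroups. In these counts a simple family supplies
the lower bound, and the work lies in showing that nothing more intricate
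is more numerous.

Our objects are also known under other names. They correspond to the
subgroups of $\GL(n,p)$ that are closed in the Galois connection between
subgroups and partitions~\cite{Ke99}. They also define the cyclotomic, or
orbit, Schur rings over the elementary abelian group of order
$p^n$~\cite{MP09}. Schur rings have been counted over cyclic groups of
prime power order~\cite{Mi20}. We know of no earlier asymptotic count of
the orbit Schur rings when the rank $n$ grows.

\subsection{The question and the results}

\emph{How many linear symmetry hypotheses are there, and so how much
information can one of them carry?}

\begin{theorem}[The count]\label{thm:main}
Fix a prime $p$. As $n\to\infty$,
\[
  \frac{n^3}{4}-O(n^2\log n)\ \le\ \log_p|\Par_{\GL(n,p)}|\ \le\
  \frac{n^3}{4}+o(n^3).
\]
\end{theorem}

The proof and its consequences are arranged as follows.

\begin{enumerate}[label=(\arabic*)]
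\item \emph{Shears} (Section~\ref{sec:lower}). Groups of maps
$(u,y)\mapsto(u,y+Tu)$ give the lower bound.
\item \emph{Random certificates} (Section~\ref{sec:random}). An estimate
for the fixed vectors of random group elements reduces the upper bound
to unitriangular groups.
\item \emph{Commuting generators} (Section~\ref{sec:commuting}).
Unitriangular generators that commute modulo a known normal subgroup
cost about $n^2/4$ digits each.
\item \emph{Many Frattini orbits} (Section~\ref{sec:frattini}). If the
Frattini subgroup of a unitriangular group has at least $p^m$ orbits,
its generators cost about $n^2/2-m^2/4$ digits each. This is the main
estimate. Section~\ref{sec:count} combines it with the previous one.
\item \emph{Consequences} (Section~\ref{sec:consequences}). We find the
cost of a typical hypothesis, the order of growth of the cost and of the
VC dimension of single cells, and the number of submodule lattices.
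\end{enumerate}

\subsection{Why one quarter}

The power $n^3$ is not hard to predict. A transitive group of degree $N$
has a transitive subgroup with $O(\log N)$ generators~\cite{NV77}, and in
the same way about $n$ random elements of a linear group have the orbits
of the whole group. For unitriangular groups this gives $n$ generators
with $n^2/2$ entries each, and hence the constant $1/2$.

Commuting generators would give $1/4$. But the generators need not
commute, and the partition need not determine their commutators. We
therefore describe them in two stages. Suppose that the Frattini
subgroup has $p^{\gamma n}$ orbits. After about $n/2$ random generators
its orbits are already connected, and the generators still needed commute
modulo a subgroup that is now known. Up to lower-order terms the costs
are these.

\begin{center}
\begin{tabular}{lll}
\toprule
stage & number of generators & digits per generator\\
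\midrule
first & $n/2$ & $(1/2-\gamma^2/4)\,n^2$\\
second & $\max(\gamma-1/2,\,0)\,n$ & $n^2/4$\\
\bottomrule
\end{tabular}
\end{center}

A long second stage thus forces a cheap first stage. For $\gamma\ge1/2$
the total is $\big(\tfrac14-\tfrac18(1-\gamma)^2\big)n^3$, and for
$\gamma\le1/2$ it is plainly at most $n^3/4$.

\section{Preliminaries}

The prime $p$ is fixed, $V=\F_p^n$, and $n$ is large. Logarithms and
Shannon entropies $\Ent$ are to base $p$. Implied constants may depend on
$p$, and any further dependence is shown by a subscript. We write
$[k]=\{1,\dots,k\}$, and $S^\perp\le V^*$ for the annihilator of
$S\subseteq V$.

\subsection{Symmetric partitions}

For $H\le\GL(V)$, let $\orb(H)$ be its orbit partition on $V$ and
$\norb(H)$ the number of its orbits. For $G\le\GL(V)$ put
$\Par_G=\{\orb(H):H\le G\}$. The group $\stab_G(\pi)$ consists of the
elements of $G$ that preserve every cell of $\pi$. For $\pi\in\Par_G$ it
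is the largest certificate of $\pi$ in $G$, and such subgroups are called
\emph{closed}. The partition $\orb\langle U,U'\rangle$ is the join of
$\orb(U)$ and $\orb(U')$.

The $H$-fixed vectors of the permutation module $\CC[V]$ are spanned by
the indicators of the $H$-orbits. Decompose $\CC[V]$ into irreducible
$H$-modules. Then $U\le H$ has the same orbits as $H$ if and only if it
fixes no nonzero vector in any nontrivial summand.

The Frattini subgroup of a $p$-group $H$ is $\Phi(H)=H^p[H,H]$. In
particular $U\le H$ implies $\Phi(U)\le\Phi(H)$.

\subsection{Rows and leading indices}

Let $x_1,\dots,x_n\in V^*$ be the coordinates, and let
$F_k=\spn(x_1,\dots,x_k)$. The \emph{leading index} of a nonzero
$\ell\in V^*$ is the least $k$ with $\ell\in F_k$. For a subspace
$A\le V^*$, the set $\lead A$ of leading indices of its nonzero elements
satisfies
\begin{equation}\label{eq:lead}
  \dim(A\cap F_k)=|\lead A\cap[k]|.
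\end{equation}

Write $\ell g=\ell\circ g$. The unitriangular group $P$ consists of the
$g\in\GL(V)$ such that
\[
  r_k(g):=x_kg-x_k\in F_{k-1}\qquad\text{for all }k .
\]
It is a Sylow $p$-subgroup of $\GL(V)$, of order $p^{\binom n2}$. We call
$r_k(g)$ the $k$th \emph{row} of $g$. The first $k$ coordinates of $gv$
depend only on the first $k$ rows of $g$ and the first $k$ coordinates of
$v$.

Let $P_k$ be the normal subgroup of $P$ on which the first $k$ rows
vanish. Its elements fix $F_k$ pointwise. For $c,c'\in P_{k-1}$ and
$g\in P$, direct substitution gives
\begin{equation}\label{eq:rows}
  r_k(cc')=r_k(c)+r_k(c'),\qquad r_k(g^{-1}cg)=r_k(c)g .
\end{equation}
So each $U\le P$ has \emph{row spaces} $U[k]=r_k(U\cap P_{k-1})\le
F_{k-1}$. They are invariant under the normaliser $N_P(U)$, and
$\log|U|=\sum_k\dim U[k]$.

\subsection{Counting along a tree}

We shall describe objects step by step, with the number of options at a
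step depending on the earlier steps.

\begin{lemma}\label{lem:tree}
Suppose that in a finite rooted tree the product of the numbers of
children of the internal nodes along every root-to-leaf path is at most
$N$. Then the tree has at most $N$ leaves.
\end{lemma}

\begin{proof}
A walk from the root that always moves to a uniformly random child ends
at each leaf with probability at least $1/N$.
\end{proof}

We say that a step \emph{costs} the logarithm of its number of options.

\section{Shears: the lower bound}
\label{sec:lower}

Write $V=X\oplus Y$ with $\dim X=a=\lfloor n/2\rfloor$ and $\dim Y=b=n-a$.
A subspace $\cT\le\Hom(X,Y)$ acts on $V$ as the elementary abelian group
of shears $(u,y)\mapsto(u,y+Tu)$. Since $\Hom(X,Y)$ has at least
$p^{\lfloor(ab)^2/4\rfloor}$ subspaces, these groups already number
$p^{\Theta(n^4)}$. The orbit of $(u,y)$ is $\{u\}\times(y+\cT u)$, so the
orbit partition records exactly the map $u\mapsto\cT u$.

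The proof below uses the description of reflexive operator spaces by
rank-one annihilators (see~\cite{Az86}). Spans of random rank-one
matrices are studied in~\cite{Ra15}.

\begin{proposition}[Shears]\label{prop:lower}
The subspaces $\cT\le\Hom(X,Y)$ give at least $p^{n^3/4-O(n^2\log n)}$
distinct maps $u\mapsto\cT u$.
\end{proposition}

\begin{proof}
Identify the dual of $\Hom(X,Y)$ with $Y^*\otimes X$ by
$(\xi\otimes u)(T)=\xi(Tu)$. Let $\Lambda\le Y^*\otimes X$ be spanned by
rank-one tensors, and let $\cT$ be its annihilator. Then
$\xi\otimes u\in\Lambda$ if and only if $\xi$ vanishes on $\cT u$. So the
map $u\mapsto\cT u$ determines $\Lambda$, and it suffices to count such
spaces $\Lambda$.

\emph{A random span has few rank-one tensors.} Put $s=ab-2n$, and choose
$(\xi_i,u_i)\in Y^*\times X$ for $i\in[s]$ uniformly and independently.
If $c\in\F_p^s$ has $w$ nonzero entries, then $\sum c_i\,\xi_i\otimes u_i$
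is distributed as a product $BA$ of independent uniform matrices of sizes
$b\times w$ and $w\times a$. By choosing $r$ columns that span the
others, we see that $A$ has rank $r$ with probability at most
$\binom ar p^{-(a-r)(w-r)}$. Given such an $A$, the product equals a
prescribed matrix with probability at most $p^{-br}$. There are at most
$p^n$ matrices of rank at most one, and $\sum_r\binom ar\le p^a$. Hence
\[
  \Pr[BA\text{ has rank}\le1]\le p^{\,n+a-e(w)},\qquad
  e(w)=\min_{0\le r\le\min(a,w)}\big((a-r)(w-r)+br\big).
\]
If $w\ge n$, then $w-r\ge b$, so $e(w)\ge ab$. If $w<n$, then
\[
  (a-r)(w-r)+br=aw+(b-a)r-r(w-r)\ge aw-w^2/4\ge wn/5 .
\]
So the expected number of $c$ with $w\ge10$ that give rank at most one is
at most
\[
  p^{\,s+n+a-ab}+\sum_{w=10}^{n-1}(ps)^w\,p^{\,n+a-wn/5}=o(1).
\]
Also, with probability $1-o(1)$ no $\xi_i$ or $u_i$ is zero. Thus at
least half of the $p^{ns}$ sequences have nonzero terms and span a space
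with at most $(ps)^9$ rank-one tensors.

\emph{Counting the spans.} A rank-one tensor has $p-1$ factorisations.
So each of these spaces arises from at most
$(p(ps)^9)^s=p^{O(n^2\log n)}$ of these sequences. Finally,
$ns=n^3/4-O(n^2)$.
\end{proof}

\section{Random certificates}
\label{sec:random}

\subsection{Fixed vectors of random elements}

A vector with $R$ images is fixed by $k$ random elements with probability
$R^{-k}$. The next lemma says that, in an irreducible module, allowing
\emph{any} nonzero vector loses little more than a factor of the
dimension.

\begin{lemma}[Fixed vectors]\label{lem:fixed}
For every integer $R\ge2$ there is $c=c(R)$ with the following property.
Let $W$ be an irreducible complex module of a finite group $H$, in which
every nonzero vector has an orbit of size at least $R$. Then $k$
independent uniform elements of $H$ have a common nonzero fixed vector in
$W$ with probability at most $c\,(k+1)^cR^{-k}\dim W$.
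\end{lemma}

\begin{proof}
Take the action to be unitary. Let $D=\dim W$, $s=2R$ and
$D_0=2R^{s+1}$, and let $W_j$ be the fixed space of the first $j$
elements $g_1,\dots,g_j$.

\emph{Small dimension.} Suppose $D\le D_0$. Given $W_{j-1}\ne0$, the
probability that $W_j=W_{j-1}$ is at most $1/R$. If $W_k\ne0$, the
dimension has dropped at fewer than $D$ steps. A union bound over the set
of these steps gives probability at most $(k+1)^DR^{D-k}$.

\emph{Large dimension.} Suppose $D>D_0$. Let $\Pi$ be the orthogonal
projection onto $W_{j-1}$. By Schur's lemma the mean of $g\Pi g^{-1}$
over $H$ is the scalar $\dim W_{j-1}/D$. Since
$W_j\le W_{j-1}\cap g_jW_{j-1}$,
\begin{equation}\label{eq:square}
  \EE[\dim W_j\mid g_1,\dots,g_{j-1}]
  \le\EE_{g}\tr(\Pi g\Pi g^{-1})=(\dim W_{j-1})^2/D .
\end{equation}
So once the dimension is at most $D/R$, its expectation falls by a factor
of at least $R$ at each step.

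Split the elements into consecutive batches of $s$, and call a complete
batch \emph{successful} if its own fixed space has dimension at most
$D/R$. Let $\chi$ be the character of $W$. The operator
$T=\frac1s\sum_{i\le s}g_i$ is the identity on $W_s$, so
\[
  \dim W_s\le\tr(T^*T)=\frac D{2R}
  +\frac1{s^2}\sum_{i\ne j}\chi(g_i^{-1}g_j).
\]
The last term has expected absolute value at most $1$, because
$\EE|\chi|^2=1$. By Markov's inequality a batch fails with probability at
most $2R/D\le R^{-s}$. By~\eqref{eq:square}, the probability that batch
$i$ is the first successful one and that $W_k\ne0$ is at most
$R^{-s(i-1)}\cdot DR^{-(k-si)}=DR^{s-k}$. The probability that no batch
succeeds is at most $R^{s-k}$. The total is at most $(k+1)DR^{s-k}$.
\end{proof}

\subsection{Reduction to unitriangular groups}

As in Pyber's theorem~\cite{Py93}, a Sylow subgroup governs the count.
For orbit partitions this follows from Lemma~\ref{lem:fixed}.

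\begin{proposition}[Sylow reduction]\label{prop:sylow}
$\log|\Par_{\GL(V)}|\le\log|\Par_P|+o(n^3)$.
\end{proposition}

\begin{proof}
Fix $R>p$, put $k=\lceil2n/\log R\rceil$, and let $H\le\GL(V)$. Call an
irreducible summand of $\CC[V]$ \emph{small} if some nonzero vector in it
has an orbit of size less than $R$. The dimensions of the summands add up
to $p^n$. So by Lemma~\ref{lem:fixed}, for $n$ large in terms of $R$,
there are $g_1,\dots,g_k\in H$ with no common nonzero fixed vector in any
summand that is not small.

A small summand is spanned by an orbit of size less than $R$. The order
of the group that $H$ induces on it therefore involves only primes less
than $R$. Choose a Sylow $q$-subgroup $H_q$ of $H$ for each prime $q<R$.
Together these induce the same group as $H$ on every small summand. Hence
the $g_i$ and the $H_q$ generate a group with the same orbits as $H$. So
$\orb(H)$ is determined by the $g_i$, the $H_q$ with $q\ne p$, and
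$\orb(H_p)$.

There are at most $p^{kn^2}$ choices for the $g_i$. Since $H_p$ is
conjugate into $P$, there are at most $p^{n^2}|\Par_P|$ choices for
$\orb(H_p)$. For $q\ne p$ the $q$-adic valuation satisfies
$v_q(p^i-1)\le v_q(i)+O_q(1)$. So a Sylow $q$-subgroup of $\GL(V)$ has
order $p^{O_R(n)}$, and each of its subgroups has $O_R(n)$ generators.
There are at most $p^{n^2}$ Sylow $q$-subgroups, and hence
$p^{O_R(n^2)}$ choices for $H_q$. Altogether
\[
  \log|\Par_{\GL(V)}|\le\log|\Par_P|+2n^3/\log R+O_R(n^2),
\]
and $R$ was arbitrary.
\end{proof}

\section{Commuting generators}
\label{sec:commuting}

The number $n^2/4$ is familiar from Schur's bound on commuting
matrices~\cite{Sc05} and from Patterson's bound on the number of
generators of a $p$-subgroup of $\GL(n,p)$~\cite{Pa74}. We need more than
a bound on the size of an abelian section: we need to enclose the
generators in a group of about that size which is cheap to describe. This
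is in the spirit of the container method of Kleitman and
Winston~\cite{KW82}.

Let $K\trianglelefteq C\le P$. For $T\subseteq[n]$, let $C_T$ be the
subgroup of $C$ that acts trivially on $C[k]/K[k]$ for every $k\in T$. It
contains $K$, by~\eqref{eq:rows}.

\begin{lemma}[A few rows suffice]\label{lem:mantel}
For every $t\ge1$ there is $T\subseteq[n]$ with $|T|\le t$ and
$\log|C_T:K|\le n^2/4+3n^2/t$.
\end{lemma}

\begin{proof}
Start with $T=\varnothing$, and add an index $k$ whenever
$\log|C_T:C_{T\cup\{k\}}|>n^2/t$. This stops with $|T|\le t$.

For $K\le Z\le C$ define a graph $\Gamma(Z)$ on $[n]$, in which $i<k$ are
adjacent when $i\in\lead Z[k]\setminus\lead K[k]$. It has $\log|Z:K|$
edges, and it grows with $Z$.

Let $i<j<k$ be a triangle of $\Gamma(C_T)$. We claim that $ij$ is not an
edge of $\Gamma(C_{T\cup\{k\}})$. If it were, there would be
$z\in C_{T\cup\{k\}}\cap P_{j-1}$ such that $r_j(z)$ has leading index
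$i$. The edge $jk$ gives $\ell\in C[k]$ with $\ell-x_j\in F_{j-1}$. Since
$z$ fixes $F_{j-1}$ pointwise,
\[
  r_j(z)=\ell z-\ell\in K[k].
\]
Then $i\in\lead K[k]$, although $ik$ is an edge. This proves the claim.

By the stopping rule, each $k$ is therefore the largest vertex of at most
$n^2/t$ triangles. So $\Gamma(C_T)$ has $\Delta\le n^3/t$ triangles. If it
has $e\ge n^2/4$ edges, the standard count~\cite{NS63} gives
\[
  3\Delta\ge\sum_{\text{edges }ij}(\deg i+\deg j-n)\ge\frac{4e^2}n-ne
  \ge n\Big(e-\frac{n^2}4\Big).
\]
Hence $e\le n^2/4+3n^2/t$.
\end{proof}

\begin{proposition}[Commuting tuples]\label{prop:commuting}
For every $K\le P$ and $d\le n$, the number of $d$-tuples of pairwise
commuting elements of $N_P(K)/K$ is at most $p^{\,dn^2/4+O(n^{8/3})}$.
\end{proposition}

\begin{proof}
Put $t=\lceil n^{1/3}\rceil$ and split the tuple into $t$ batches of at
most $\lceil n/t\rceil$ elements. Let $C_0=N_P(K)$, and let $C_i/K$ be
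the centraliser of the first $i$ batches in $C_0/K$. We describe the
batches in order, so that $C_{i-1}$ is known when batch $i$ begins.

Apply Lemma~\ref{lem:mantel} to $C_i$. First give the resulting set $T$
and the spaces $C_i[k]$ for $k\in T$, at cost $O(tn^2)$. These determine
the subgroup
\[
  Y=\{z\in C_0:\ \ell z-\ell\in K[k]\text{ for all }k\in T,\
  \ell\in C_i[k]\}.
\]
The elements of batch $i$ centralise $C_i/K$, so they lie in $Y/K$
by~\eqref{eq:rows}. They also lie in $C_{i-1}/K$. Since
$C_i\cap Y=(C_i)_T$, each of them costs at most
\[
  \log|C_{i-1}\cap Y:K|\le\log|C_{i-1}:C_i|+n^2/4+3n^2/t .
\]
The terms $\log|C_{i-1}:C_i|$ add up to at most $n^2/2$. So the total
cost is at most $dn^2/4+O(n^3/t+t^2n^2)$, and Lemma~\ref{lem:tree}
applies.
\end{proof}

\section{Many Frattini orbits}
\label{sec:frattini}

\begin{theorem}[Frattini bound]\label{thm:frattini}
Uniformly for integers $0\le d,m\le n$, the number of tuples
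$(g_1,\dots,g_d)\in P^d$ with
$\norb\big(\Phi\langle g_1,\dots,g_d\rangle\big)\ge p^m$ is at most
\[
  p^{\,d\,(n^2/2-m^2/4)+o(n^3)} .
\]
\end{theorem}

The bound is attained for every $d$ and $m$. Let the $g_j$ act on the
first $m$ coordinates as shears for one balanced splitting, and choose
their other rows freely. The Frattini subgroup then fixes the first $m$
coordinates of every vector.

For the proof, put $H_j=\langle g_1,\dots,g_j\rangle$ and
$\Phi_j=\Phi(H_j)$. We describe each generator row by row. Small
$\Phi_d$-orbits will nearly determine many rows on a certain subspace,
and modulo that subspace the generator will be nearly determined for a
different reason.

\subsection{Locked indices}

\begin{definition}
An index $k$ is \emph{locked at $v\in V$ for $U\le P$} if every element
of $U$ that preserves the first $k-1$ coordinates of $v$ also preserves
the $k$th.
\end{definition}

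An index locked for $U$ is locked for its subgroups. In the chain of
stabilisers of the initial segments of $v$, every step has index $1$ or
$p$. So $\log|Uv|$ is the number of indices that are not locked at $v$.

To pass from $\Phi_j$ to $H_j$ we add a counter for each generator. Let
$\hat V=V\times\F_p^d$, let $e_1,\dots,e_d$ be the standard basis of
$\F_p^d$, and put
\[
  \hat g_j(v,a)=(g_jv,\,a+e_j),\qquad
  \hat H_j=\langle\hat g_1,\dots,\hat g_j\rangle\le H_j\times\F_p^d .
\]
If $(h,0)\in\hat H_j$, then $h$ is a word in which every exponent sum is
divisible by $p$, so $h\in\Phi_j$. Write $O_j(\hat u)$ for the
$\hat H_j$-orbit of $\hat u\in\hat V$. The extent to which $g_j$ scatters
an orbit of the earlier generators is measured by
\[
  \rho_j(v)=\Ent\big(O_{j-1}(\hat g_j\hat h(v,0))\big),\qquad
  \hat h\text{ uniform in }\hat H_{j-1}.
\]

\begin{lemma}[Little scattering]\label{lem:scatter}
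On every non-empty $H_d$-invariant set $\cF\subseteq V$, the mean of
$\sum_j\rho_j(v)$ is at most $n+d$.
\end{lemma}

\begin{proof}
Translations of the counter commute with $\hat H_d$, so $(v,0)$ may be
replaced by any $(v,a)$ in the definition of $\rho_j(v)$. Let $\hat u$ be
uniform on $\cF\times\F_p^d$. The mean of $\rho_j$ is then
$\Ent\big(O_{j-1}(\hat g_j\hat u)\mid O_{j-1}(\hat u)\big)$. The orbit
$O_{j-1}(\hat u)$ determines $O_j(\hat u)=O_j(\hat g_j\hat u)$, and
$\hat g_j\hat u$ is again uniform. So the mean is at most
\[
  \Ent\big(O_{j-1}(\hat u)\mid O_j(\hat u)\big)
  =\Ent(O_{j-1}(\hat u))-\Ent(O_j(\hat u)).
\]
The sum over $j$ telescopes to at most $\Ent(\hat u)\le n+d$.
\end{proof}

\begin{lemma}[One row]\label{lem:row}
Fix $j$, $k$ and $S\subseteq V$, and put $M=\spn(H_{j-1}S)$. Call
$g'\in P$ a \emph{candidate} if it has the same first $k-1$ rows as $g_j$
and $k$ is locked at every point of $S$ for
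$\Phi\langle H_{j-1},g'\rangle$. If $g_j$ is a candidate, then the $k$th
rows of all candidates take at most $p^e$ values, where
\[
  e=\dim(M^\perp\cap F_{k-1})+|S|\sqrt n
  +\frac{2n}{\log n}\sum_{v\in S}\rho_j(v).
\]
\end{lemma}

\begin{proof}
Let $A\le F_{k-1}$ be the span of the differences $r_k(g')-r_k(g_j)$ over
all candidates. We show that $\dim A\le e$.

\emph{Differences are constant on large pieces.} We claim that, for
$\ell\in A$, $v\in S$ and $\hat h=(h,a)\in\hat H_{j-1}$, the value
$\ell(hv)$ depends on $\hat h$ only through the orbit
$O_{j-1}(\hat g_j\hat h(v,0))$. By linearity we may take
$\ell=r_k(g')-r_k(g_j)$.

Let $\Omega=O_j(v,0)$, and let $\Omega'$ be the corresponding orbit with
$g'$ in place of $g_j$. Let $\tau\colon\hat V\to\F_p^{k-1}\times\F_p^d$
keep the first $k-1$ coordinates and the counter. The two lists of
generators act in the same way after $\tau$, so $\tau\Omega=\tau\Omega'$.
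Suppose that $(h_1,a_1),(h_2,a_2)\in\hat H_j$ send $(v,0)$ to points with
the same image under $\tau$. Then $h_1^{-1}h_2$ lies in $\Phi_j$ and
preserves the first $k-1$ coordinates of $v$. As $k$ is locked,
$x_k(h_1v)=x_k(h_2v)$. So on $\Omega$ the coordinate $x_k$ is a function
of $\tau$, and the same holds on $\Omega'$.

For $\hat u=(u,a)\in\Omega$ choose $(u',a)\in\Omega'$ with the same image
under $\tau$. The number $\phi(\hat u)=x_k(u')-x_k(u)$ does not depend on
the choice. Applying corresponding generators to the two points gives
\[
  \phi(\hat g_i\hat u)=\phi(\hat u)\quad(i<j),\qquad
  \phi(\hat g_j\hat u)=\phi(\hat u)+\ell(u).
\]
Thus $\phi$ is constant on $\hat H_{j-1}$-orbits. Since $\phi(v,0)=0$, we
obtain $\ell(hv)=\phi(\hat g_j\hat h(v,0))$, which proves the claim.

\emph{The large pieces nearly span.} Put $\rho=\sum_{v\in S}\rho_j(v)$.
For uniform $\hat h\in\hat H_{j-1}$, the tuple
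$Y(\hat h)=\big(O_{j-1}(\hat g_j\hat h(v,0))\big)_{v\in S}$ has entropy at
most $\rho$. Let $T$ be the set of $\hat h$ for which the value
$Y(\hat h)$ has probability at least $n^{-1/2}$. By Markov's inequality
$T$ has density at least $1-2\rho/\log n$. Let $M'$ be the span of the
vectors $hv$ with $(h,a)\in T$ and $v\in S$. On $T$ the tuple $Y$ takes
at most $\sqrt n$ values. By the claim, there are at most $|S|\sqrt n$
vectors such that every $\ell\in A$ vanishing on them vanishes on $M'$.
Hence
\[
  \dim A\le\dim(M'^\perp\cap F_{k-1})+|S|\sqrt n .
\]
Finally, choose a basis of $M$ consisting of vectors $h_iv_i$, where
$\hat h_i=(h_i,a_i)\in\hat H_{j-1}$ and $v_i\in S$. For uniform
$\hat h=(h,a)$ the vectors $hh_iv_i$ again form a basis, and each
$\hat h\hat h_i$ lies in $T$ with probability at least $1-2\rho/\log n$.
So $\dim M-\dim M'\le2\rho n/\log n$, and the lemma follows.
\end{proof}

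\subsection{One chain of subspaces for all rows}

Different indices are locked at different points, so the subspace $M$ of
Lemma~\ref{lem:row} depends on the row. We now remove this dependence.
Fix an integer $B\ge2$. Split $g_1,\dots,g_d$ into $B$ consecutive
batches of at most $\lceil n/B\rceil$ elements. Let $L_i$ be the group
generated by the first $i$ batches, with $L_0=1$.

\begin{lemma}[Regularisation]\label{lem:regular}
Suppose that $\norb(\Phi_d)\ge p^m$. Then there are subspaces
$M_0\le\dots\le M_B$ of $V$, a linearly independent set $E\subseteq V$, a
set $I\subseteq[n]$ and sets $S_k\subseteq V$ for $k\in I$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $|E|+|I|\ge n+m-O_B(\log n)$;
\item for $v\in E$ and all $i$, the image of $\spn(L_iv)$ in $V/M_i$ has
dimension at most $2n/B^2$;
\item $|S_k|\le2B^5$, and for every $v\in S_k$ the index $k$ is locked at
$v$ for $\Phi_d$ and $\sum_j\rho_j(v)\le4n$;
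\item for $k\in I$ and all $i$, the space $M_i\cap\spn(L_iS_k)$ has
codimension at most $n/B$ in $M_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For some $b\in\{0,\dots,n\}$, at least $p^m/(n+1)$ of the $\Phi_d$-orbits
have size $p^b$. The union of all orbits of this size is $H_d$-invariant,
because $\Phi_d$ is normal. By Lemma~\ref{lem:scatter}, at least half of
its points satisfy $\sum_j\rho_j(v)\le4n$. Start with $\cF$ equal to the
set of these points and with all $M_i=V$, and repeat the following round.

Let $\cF_k$ be the set of points of $\cF$ at which $k$ is locked for
$\Phi_d$, and put $I=\{k:|\cF_k|\ge|\cF|/(2n)\}$. For $k\in I$ build
$S_k\subseteq\cF_k$ from the empty set, adding a point whenever this
raises some $\dim\spn(L_iS_k)$ by more than $n/B^4$. Then
$|S_k|\le(B+1)B^4$, so (iii) holds. Moreover
\begin{equation}\label{eq:greedy}
  \dim\frac{\spn(L_iv)}{\spn(L_iv)\cap\spn(L_iS_k)}\le\frac n{B^4}
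  \qquad\text{for all }v\in\cF_k\text{ and all }i .
\end{equation}
If (iv) holds, stop. Otherwise take a $k\in I$ for which it fails.
Replace $\cF$ by $\cF_k$, and replace every $M_i$ by
$M_i\cap\spn(L_iS_k)$.

The $M_i$ remain nested. Each replacement lowers $\sum_i\dim M_i$ by more
than $n/B$, so there are at most $B(B+1)\le2B^2$ replacements. Let
$E\subseteq\cF$ be a basis of the span of the final set $\cF$. Its points
satisfy~\eqref{eq:greedy} at every replacement, which gives (ii). Each
replacement divides $|\cF|$ by at most $2n$, so
$|E|\ge\log|\cF|\ge m+b-O_B(\log n)$.

The sets $\cF_k$ with $k\notin I$ do not cover $\cF$. So at some
$v\in\cF$ no index outside $I$ is locked. Since $|\Phi_dv|=p^b$, this
gives $n-|I|\le b$, and (i) follows.
\end{proof}

\subsection{Describing the generators}

\begin{proof}[Proof of Theorem~\ref{thm:frattini}]
\emph{The record.} For each tuple fix objects as in
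Lemma~\ref{lem:regular}. Its \emph{record} consists of these objects
together with the subspaces of $V/M_i$ in (ii), for $1\le i\le B$. The
former cost $O_B(n^2)$. There are at most $Bn$ of the latter, and each is
spanned by at most $2n/B^2$ vectors. So the record costs at most
$2n^3/B+O_B(n^2)$.

Fix a record, and put
\[
  J=I\setminus\lead(E^\perp),\qquad N_i=\lead(M_i^\perp),\qquad
  \Delta_i=\dim M_i-\dim M_{i-1}.
\]
Then $|J|\ge m-O_B(\log n)$ by (i). Also $N_i\subseteq N_{i-1}$,
$|N_{i-1}\setminus N_i|=\Delta_i$ and $\sum_i\Delta_i\le n$. We describe
the tuples with this record one generator at a time. Let $g_j$ belong to
batch $i$, and consider the disjoint sets
\[
  J'=J\cap N_i,\qquad J''=J\setminus N_{i-1}.
\]
First give the cosets $g_jv+M_i$ for $v\in E$. By (ii) this costs at most
$2n^2/B^2$. Then give the rows of $g_j$ in order. Row $k$ never costs
more than $k-1$, and there are two ways to save.

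\emph{Rows in $J'$.} For $k\in J'$ there is $\ell'\in F_{k-1}$ such that
$x_k+\ell'$ vanishes on $M_i$. For $v\in E$ the value of $x_k+\ell'$ at
$g_jv$ is known from the coset, and $\ell'(g_jv)$ is known from the
earlier rows. So $r_k(g_j)$ is known on $E$. By~\eqref{eq:lead} the row
costs at most
\[
  \dim(E^\perp\cap F_{k-1})\le k-1-|J'\cap[k-1]| .
\]

\emph{Rows in $J''$.} For $k\in J''$ apply Lemma~\ref{lem:row} with
$S=S_k$. By (iii), the $j$th generator of every tuple that has this
record and agrees with the description so far is a candidate. The space
$M=\spn(H_{j-1}S_k)$ contains $\spn(L_{i-1}S_k)$. So (iv) gives
$\dim(M^\perp\cap F_{k-1})\le|N_{i-1}\cap[k-1]|+n/B$, and the row costs at
most
\[
  k-1-|J''\cap[k-1]|+\frac nB+2B^5\sqrt n
  +\frac{2n}{\log n}\sum_{v\in S_k}\rho_j(v).
\]

\emph{The total.} Since $|J'|+|J''|\ge m-\Delta_i-O_B(\log n)$, the two
savings add up to
\[
  \binom{|J'|}2+\binom{|J''|}2\ \ge\ \frac{(|J'|+|J''|)^2}4-\frac n2
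  \ \ge\ \frac{m^2}4-\frac{n\Delta_i}2-O_B(n\log n).
\]
Hence $g_j$ costs at most
\[
  \frac{n^2}2-\frac{m^2}4+\frac{n\Delta_i}2+\frac{2n^2}B+O_B(n^{3/2})
  +\frac{2n}{\log n}\sum_{k\in I}\sum_{v\in S_k}\rho_j(v).
\]
Now sum over $j$. The terms $n\Delta_i/2$ contribute at most
$\lceil n/B\rceil n^2/2$. By (iii) the last terms contribute
$O_B(n^3/\log n)$. Including the record, every tuple has total cost at
most
\[
  d\Big(\frac{n^2}2-\frac{m^2}4\Big)+O\Big(\frac{n^3}B\Big)
  +O_B\Big(\frac{n^3}{\log n}\Big).
\]
Lemma~\ref{lem:tree} turns this into a bound on the number of tuples, and
$B$ was arbitrary.
\end{proof}

\section{The count}
\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. By
Proposition~\ref{prop:sylow} it remains to bound $|\Par_P|$. Let
$\pi\in\Par_P$, put $H=\stab_P(\pi)$, and define $m\in\{0,\dots,n\}$ by
$p^m\le\norb(\Phi(H))<p^{m+1}$. For a large constant $c_0$ put
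\[
  d=\lceil n/2+c_0\log n\rceil,\qquad d'=\max(0,\,m+3-d).
\]
Both are at most $n$. Choose $g_1,\dots,g_{d+d'}\in H$ uniformly and
independently, and decompose $\CC[V]$ into irreducible $H$-modules.

\emph{Summands on which $\Phi(H)$ acts nontrivially.} In such a summand
the normal subgroup $\Phi(H)$ fixes no nonzero vector. Every subgroup of
index at most $p$ contains $\Phi(H)$, so every nonzero vector has an orbit
of size at least $p^2$. Apply Lemma~\ref{lem:fixed} with $R=p^2$. The
probability that $g_1,\dots,g_d$ have a common nonzero fixed vector in one
of these summands is at most $c(d+1)^cp^{\,n-2d}$, which is less than
$1/2$ if $c_0$ is large.

\emph{The other nontrivial summands.} These are linear characters of
order $p$, and there are fewer than $p^{m+1}$ of them. Each is trivial on
all of $g_1,\dots,g_{d+d'}$ with probability at most $p^{-m-3}$. So this
happens to one of them with probability less than $1/4$.

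\emph{The two stages.} Fix elements for which neither event occurs. Then
$\orb\langle g_1,\dots,g_{d+d'}\rangle=\pi$. Moreover, every vector of
$\CC[V]$ fixed by $g_1,\dots,g_d$ is fixed by $\Phi(H)$. So $\Phi(H)$
preserves each orbit of $\langle g_1,\dots,g_d\rangle$, and
\[
  \Phi(H)\ \le\ K:=\stab_P\big(\orb\langle g_1,\dots,g_d\rangle\big)\
  \le\ H .
\]
Therefore $K$ is normal in $H$, and the cosets
$g_{d+1}K,\dots,g_{d+d'}K$ commute in $N_P(K)/K$. The first $d$ elements
determine $K$, and together with these cosets they determine $\pi$.

The group $\Phi\langle g_1,\dots,g_d\rangle$ lies in $\Phi(H)$, so it has
at least $p^m$ orbits. By Theorem~\ref{thm:frattini} and
Proposition~\ref{prop:commuting}, the logarithm of the number of $\pi$
with a given $m$ is at most
\[
  \frac n2\Big(\frac{n^2}2-\frac{m^2}4\Big)
  +\max\Big(m-\frac n2,\,0\Big)\frac{n^2}4+o(n^3).
\]
The main term equals $n^3/4-nm^2/8$ for $m\le n/2$, and
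$n^3/4-n(n-m)^2/8$ for $m\ge n/2$. It never exceeds $n^3/4$, and $m$ takes
only $n+1$ values.
\end{proof}

\section{Consequences}
\label{sec:consequences}

\subsection{The cost of a hypothesis}

In this subsection and the next, $p=2$. We write $C$ for plain Kolmogorov
complexity.

\begin{corollary}[Cost]\label{cor:cost}
Every $\pi\in\Par_{\GL(n,2)}$ has $C(\pi)\le n^3/4+o(n^3)$, and all but a
$2^{-n}$ fraction have $C(\pi)\ge n^3/4-O(n^2\log n)$. The closed
subgroups of $\GL(n,2)$ form $2^{(1/4+o(1))n^3}$ conjugacy classes.
\end{corollary}

\begin{proof}
The list $\Par_{\GL(n,2)}$ is computable from $n$, so $\pi$ is described
by $n$ and its position in the list. Fewer than $2^s$ objects have
complexity below $s$, which gives the lower bound. Closed subgroups
correspond bijectively to partitions, and a conjugacy class has at most
$2^{n^2}$ members.
\end{proof}

\paragraph{What this means for search.} In the coordinates
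of~\cite{Ba26}, a certificate consists of a type, which names its
conjugacy class, and a placement of at most $n^2$ bits. By
Corollary~\ref{cor:cost} the type of a typical hypothesis carries
$(1/4+o(1))n^3$ bits. Any description scheme that reaches all hypotheses
needs words of that length, and that length is enough. The search
proposed in~\cite{Ba26}, like the symmetry discovery problem
of~\cite{STJJ26}, is posed on a lattice of subgroups. In $\GL(n,2)$ only
a $2^{-\Theta(n^4)}$ fraction of that lattice is closed, and every other
subgroup repeats the partition of a closed one. These are statements
about description length. They give no efficient way of finding a good
hypothesis.

\subsection{Cells}

The structure function of~\cite{Ba26} uses single cells. Let $\A_{\GL}$
be the class of all orbits of subgroups of $\GL(n,2)$ on $\F_2^n$, and
let $\mathrm{VC}(\A_{\GL})$ be its Vapnik--Chervonenkis dimension.

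\begin{corollary}[Cells]\label{cor:cells}
As $n\to\infty$,
\[
  \frac2{27}-o(1)\le\frac{\log|\A_{\GL}|}{n^3}\le\frac14+o(1),\qquad
  \frac1{48}-o(1)\le\frac{\mathrm{VC}(\A_{\GL})}{n^3}\le\frac14+o(1).
\]
\end{corollary}

\begin{proof}
A partition has at most $2^n$ cells, and
$\mathrm{VC}(\A_{\GL})\le\log|\A_{\GL}|$. So both upper bounds follow
from Theorem~\ref{thm:main}. For the lower bounds we use orbits of affine
groups in dimension at most $n-1$. These become linear orbits on the
hyperplane $x_1=1$.

Let $Q\colon\F_2^a\to\F_2^{n-1-a}$ have degree at most two. The maps
$(u,y)\mapsto(u+s,\,y+Q(u+s)+Q(u))$ are affine bijections and act
transitively on the graph of $Q$. There are at least
$2^{\binom a2(n-1-a)}$ such graphs, and $a=\lfloor2n/3\rfloor$ gives the
first bound.

Next let $a=\lfloor n/2\rfloor-1$. For $f\colon\F_2^a\to\F_2$ of degree
at most three, put
\[
  S_f=\{(u,w,z)\in\F_2^a\times\F_2^a\times\F_2:\ z=u\cdot w+f(u)\}.
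\]
Given $s,s'\in\F_2^a$, write $f(u+s)+f(u)=u\cdot Lu+\text{constant}$ for
some matrix $L$. The substitution $(u,w)\mapsto(u+s,\,w+Lu+s')$ changes
$u\cdot w+f(u)$ by an affine function of $(u,w)$. So it lifts to an
affine bijection preserving $S_f$, and it sends $(0,0)$ to $(s,s')$.
Hence $S_f$ is an orbit. Now $(u,0,0)\in S_f$ if and only if $f(u)=0$,
and the values of $f$ on the $\binom a3$ vectors of weight three can be
prescribed freely. So these points are shattered.
\end{proof}

By the standard bounds~\cite{BEHW89}, learning an unknown linear orbit
from labelled examples under an arbitrary distribution therefore takes
$\Theta(n^3)$ examples, for fixed small error and failure probability and
with no limit on running time.

\begin{question}\label{q:cells}
Is $\log|\A_{\GL}|=(2/27+o(1))n^3$? That is, do graphs of quadratic maps
dominate the count of cells, as shears dominate the count of partitions?
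\end{question}

\subsection{Submodule lattices}

Let $p$ again be any fixed prime. A \emph{submodule lattice} on $V$ is
the family of all subspaces invariant under some set of linear maps.
These lattices are the linear analogues of topologies on an $n$-element
set, which Kleitman and Rothschild~\cite{KR70} showed to number
$2^{(1/4+o(1))n^2}$.

\begin{corollary}\label{cor:lattices}
There are $p^{(1/4+o(1))n^3}$ submodule lattices on $\F_p^n$.
\end{corollary}

\begin{proof}
Regard $\cT\le\Hom(X,Y)$ as a set of maps $(u,y)\mapsto(0,Tu)$. The
smallest invariant subspace containing $(u,0)$ meets $Y$ in $\cT u$. So
Proposition~\ref{prop:lower} gives the lower bound.

For the upper bound, replace the set of maps by the unital algebra it
generates. By the Wedderburn principal theorem this algebra is
$\mathcal S\oplus\mathcal J$, with $\mathcal S$ a semisimple unital
subalgebra and $\mathcal J$ the radical. A subspace is invariant if and
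only if it is $\mathcal S$-invariant and is a union of orbits of the
group $1+\mathcal J$. Up to conjugacy, $\mathcal S$ is determined by the
matrix size, field degree and multiplicity of each of its at most $n$
simple factors. So there are $p^{O(n^2)}$ choices for $\mathcal S$, and
Theorem~\ref{thm:main} bounds the number of choices for
$\orb(1+\mathcal J)$.
\end{proof}

\end{document}
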